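\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Risk}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\title{The Sample and Communication Cost of Depth\\
in Networked Information Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

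\begin{document}
\maketitle

\begin{abstract}
In the model of \citet{krr}, agents in a directed acyclic graph fit least
squares on their own features and their parents' predictions.
\citet{source} found that the argument comparing the finite-sample
version of this process with its population version is invalid, and
proved a different guarantee for paths that repeatedly cover all
features. We determine what the original comparison costs.
Call a network \(\gamma\)-nondegenerate if the predictions entering each
agent are \(\gamma\)-far from being linearly dependent on one another
and on its features. For such networks of depth
\(D\gtrsim1/\gamma^2\), the number of samples and the number of bits per
edge needed to match the population process are both
\[
    \exp\bigl(\Theta(\sqrt D/\gamma)\bigr),
\]
up to factors polynomial in the dimension and the inverse accuracy.
The upper bound holds at every agent of every such network, without any
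coverage assumption, for the existing full-message and shared-sketch
protocols. The lower bound holds on a path with bounded features whose
covariance is bounded below by a constant. It applies to every way of
training the agents' coefficients by forward messages. Without
nondegeneracy, no finite sample size suffices even at depth three.
Finally, we show that the dependence on depth is a worst-case effect:
after a small random mixing of the variables, polynomially many samples
make the two processes agree in distribution at every depth.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When learners in a network pass predictions to one another, each learner
inherits the estimation errors of all its ancestors. It is natural to ask
how much data and how much communication the network needs in order to
do as well as it would with exact knowledge of the distribution.

\citet{krr} introduced a model in which this question is precise. Agent
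\(i\) of a directed acyclic graph (DAG) sees a subset \(S_i\) of \(d\)
features. It regresses the label on these features and on its parents'
predictions, and passes on the result. If every regression is solved over
the true distribution, we obtain the \emph{population predictors}
\(f_i\). Most of what is known about the model concerns these predictors.
If the regressions are solved on \(m\) shared examples, we obtain
predictors \(\widehat f_i\). Writing \(\Risk\) for population risk, one
would like to know that
\begin{equation}
\label{eq:goal}
    \Risk(\widehat f_i)\le\Risk(f_i)+\varepsilon
    \qquad\text{for every agent }i.
\end{equation}
This would say that whatever aggregation a network achieves in the
population model is retained on real data.

The argument in Appendix~C of \citet{krr} would give \eqref{eq:goal} with
polynomially many samples. \citet{source} observed that it is invalid,
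because \(\widehat f_i\) and \(f_i\) are fitted on different parent
predictions. They avoided the comparison altogether. On a path where
every \(M\) consecutive agents see all features, they compared
\(\widehat f_i\) directly with a centralized learner. They also showed
that in this setting the messages can be replaced by sketches whose
dimension does not depend on depth. These guarantees become useful at
depth \(D\gg M^2\). They do not decide whether \eqref{eq:goal} is true,
or whether short messages retain the benefit of a network that lacks such
coverage.

We answer both questions. Some condition is needed, since least squares
can recover an arbitrarily faint signal by subtracting two nearly equal
inputs. We show that for this reason \eqref{eq:goal} fails at depth three
for every sample size. We therefore measure by \(\gamma\) how far the
predictions entering an agent are from being redundant. On a path,
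\(\gamma\) is a lower bound on the distance from the parent's prediction
to the span of the agent's own features. Our main result is that the
worst-case cost of \eqref{eq:goal}, in samples and in bits per edge, is
\(\exp(\Theta(\sqrt D/\gamma))\) up to polynomial factors. For a small
constant \(\gamma\), resources polynomial in \(d\) thus suffice up to
depth of order \(\log^2d\), and no further.

\paragraph{Finite-sample analysis.}
A single agent can magnify an error in its input by a factor of order
\(1/\gamma\), so the direct bound for the network is \((C/\gamma)^D\). We
prove that the total magnification is at most
\(\exp(O(\sqrt D/\gamma))\) on every DAG. The proof measures the error at
each agent in a norm adapted to that agent's residual. In this norm, an
error can grow substantially only across an edge where the risk
decreases, and the total decrease along any path is at most one. The
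result is \eqref{eq:goal} for both protocols of \citet{source}, with no
assumption on how the features are allocated
(Theorem~\ref{thm:upper}).

\paragraph{A matching lower bound.}
We construct a nondegenerate path that multiplies one component of the
prediction by \(\exp(\Omega(\sqrt D/\gamma))\). An exponentially weak
correlation between the first two agents indicates which of ten features
the last agent will need. The population process amplifies this hint and
ends with risk close to zero. A protocol with too few samples, or too few
bits on the first edge, cannot detect the hint and ends with constant
risk. This holds however the agents encode their messages and choose
their coefficients (Theorem~\ref{thm:lower}). Hence the gap found by
\citet{source} cannot be closed by a better proof or by a better forward
training rule. Their depth-independent message length also cannot be
extended to the guarantee \eqref{eq:goal}.

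\paragraph{Smoothed instances.}
The hard instances are finely tuned. After a small random linear mixing
of the variables, the risks of the learned predictors have nearly the
same joint distribution as the risks of the population predictors. This
needs polynomially many samples, for any depth and without nondegeneracy
(Theorem~\ref{thm:smoothed}).

Section~\ref{sec:preliminaries} defines the model.
Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower
bounds, and Section~\ref{sec:smoothed} treats smoothed instances. The
appendices contain the deferred proofs.

\subsection{Related Work}

The closest works are \citet{krr} and \citet{source}. From the latter we
take the shared-sketch protocol, and the observation that one
approximation event for the span of the features and the label covers all
adaptively built predictors. \citet{pal} and \citet{rates} give sharp
population rates on paths. \citet{networks} design networks for exact
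population aggregation, and \citet{binary} treat binary classification.
To our knowledge, there was previously no valid quantitative form of
\eqref{eq:goal} for general networks, and no lower bound in this model
showing that the required samples or message lengths grow with depth.

Adaptive data analysis also studies computations whose later steps depend
on earlier estimates \citep{dwork,su}. There the difficulty is to keep
each step accurate, and the cost is polynomial in the number of steps.
Here polynomially many samples already make every step accurate. The cost
comes from the way the exact recursion propagates small errors.

Several of our tools are classical. Lemma~\ref{lem:one-step} is a
least-squares perturbation bound in the style of \citet{wedin}. The
nearest-point description in Lemma~\ref{lem:nearest} resembles the
iteration of \citet{gilbert}. The use of many small rotations to move a
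vector far at little loss of norm is familiar from products of
projections; see \citet{km}. Fixed projections never magnify errors,
however. Magnification occurs here because each subspace depends on the
previous output. That weak correlations are expensive to detect by
communication is known in sharp form \citep{hlps}; we include a short
proof of the weaker bound that we use. Section~\ref{sec:smoothed} follows
the viewpoint of smoothed analysis \citep{st}.

\section{Preliminaries}
\label{sec:preliminaries}

Let \((x,y)\sim\mathcal D\) take values in
\(\mathbb R^d\times\mathbb R\). We view features and predictors as
elements of \(L^2(\mathcal D)\), with \(\ip{f}{g}=\mathbb E[fg]\) and
norm \(\norm{\cdot}\). The risk of \(f\) is \(\Risk(f):=\norm{y-f}^2\).
Let \(G\) be the \((d+1)\times(d+1)\) second-moment matrix of \((x,y)\),
and let \(\Sigma:=\mathbb E[xx^\top]\). A \emph{sign} is a uniform
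\(\pm1\) variable. The letters \(c,C\) denote positive absolute
constants. We use the assumption of \citet{source}, normalized as
follows.

\begin{assumption}[Boundedness and covariance]
\label{ass:bounded}
Almost surely \(\norm{x}_\infty\le1\) and \(|y|\le1\). Moreover,
\(\lambda_{\min}(\Sigma)\ge\lambda_0>0\).
\end{assumption}

\subsection{Networks and the population process}

A network is a DAG in which agent \(i\) has features \(S_i\subseteq[d]\)
and parents \(\Pa(i)\). Its depth \(D\) is the largest number of agents
on a directed path. Let
\[
    V_i:=\Span\{x_\ell:\ell\in S_i\},
    \qquad
    W_i:=V_i+\Span\{f_j:j\in\Pa(i)\},
\]
where the population predictor \(f_i\) is the orthogonal projection of
\(y\) onto \(W_i\). Write \(r_i:=y-f_i\). For \(j\in\Pa(i)\) we have
\(f_j\in W_i\), so
\begin{equation}
\label{eq:pythagoras}
    \norm{f_i-f_j}^2=\Risk(f_j)-\Risk(f_i).
\end{equation}

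\begin{definition}[Nondegeneracy]
\label{def:nondegenerate}
For \(\gamma\in(0,1]\), the network is \emph{\(\gamma\)-nondegenerate}
under \(\mathcal D\) if, for every agent \(i\), every \(v\in V_i\), and
every \(\theta\in\mathbb R^{\Pa(i)}\),
\[
    \Bigl\lVert v+\sum_{j\in\Pa(i)}\theta_jf_j\Bigr\rVert
    \ge\gamma\norm{\theta}_1.
\]
\end{definition}

Taking \(v=0\) and averaging the square over sign vectors \(\theta\)
shows that \(|\Pa(i)|\le1/\gamma^2\).

\subsection{Finite-sample protocols}

The agents share \(m\) independent examples. Each agent sees its own
columns of the sample and all labels.

\begin{definition}[Forward protocol]
\label{def:forward}
In a \emph{forward protocol}, agents act once, in topological order.
Agent \(i\) applies an arbitrary function to its data, its parents'
messages, and shared randomness. This function determines a message of
\(b\) bits for each child, and the coefficients of the predictor
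\[
    \widehat f_i(x)=\alpha_i^\top x_{S_i}
    +\sum_{j\in\Pa(i)}a_{ij}\widehat f_j(x).
\]
We write \(b=\infty\) when messages are unrestricted.
\end{definition}

\citet{source} study two such protocols. In the \emph{full-message
protocol}, each agent minimizes empirical squared loss and sends its
\(m\) fitted values. In the \emph{shared-sketch protocol}, all columns
and the label vector are first multiplied by one public \(k\times m\)
matrix with independent \(N(0,1/k)\) entries, so messages have \(k\)
entries. Both protocols run the least-squares recursion with \(G\)
replaced by an estimate \(\widehat G\), namely \(1/m\) times the Gram
matrix of the original or sketched columns.

\section{Finite-sample analysis}
\label{sec:upper}

We first show that each agent nearly solves the population problem posed
by the inputs it actually receives. We then bound how these local errors
accumulate.

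\begin{definition}[Accurate run]
Predictors \((\widehat f_i)\) form an \emph{\(\eta\)-accurate run} if
each \(\widehat f_i\) is within \(L^2(\mathcal D)\)-distance \(\eta\) of
the projection of \(y\) onto \(V_i+\Span\{\widehat f_j:j\in\Pa(i)\}\).
\end{definition}

The next lemma is standard and is proved in Appendix~\ref{app:upper}.

\begin{lemma}[Local accuracy]
\label{lem:local}
Suppose Assumption~\ref{ass:bounded} holds. Let
\(0<\theta\le\lambda_0/2\) and \(\delta\in(0,1)\).
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If \(m,k\ge Cd^3\log(2/\delta)/\theta^2\), then in either protocol
\(\lVert\widehat G-G\rVert_\op\le\theta\) with probability at least
\(1-\delta\).
\item If \(\lVert\widehat G-G\rVert_\op\le\theta\), then on every
subspace of linear predictors the least-squares solutions under
\(\widehat G\) and \(G\) are within \(L^2(\mathcal D)\)-distance
\(3\theta/\lambda_0\).
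\end{enumerate}
\end{lemma}

Fix an \(\eta\)-accurate run and let \(\Delta_i:=\widehat f_i-f_i\). The
following lemma describes the effect of one agent to first order. Its
proof is also in Appendix~\ref{app:upper}.

\begin{lemma}[One-step perturbation]
\label{lem:one-step}
Suppose \(\norm y\le1\) and the network is \(\gamma\)-nondegenerate. Let
\(i\) be an agent with at least one parent, let \(P\) be the projection
onto \(W_i\), and let \(a_j\) be the coefficient of \(f_j\) in \(f_i\).
If \(\Delta:=\max_{j\in\Pa(i)}\norm{\Delta_j}\le\gamma/2\), then
\[
    \Delta_i=P^\perp\sum_{j}a_j\Delta_j+h+e,
\]
where \(P^\perp=I-P\), \(h\in W_i\),
\(\norm h\le\gamma^{-1}\max_j|\ip{\Delta_j}{r_i}|\), and
\(\norm e\le\eta+8\Delta^2/\gamma^2\).
\end{lemma}

The term \(h\) can be large even when the agent makes no progress.
However, it depends only on the components of the incoming errors along
\(r_i\), and it is itself orthogonal to \(r_i\). This suggests weighting
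the residual direction more heavily than the others.

\begin{theorem}[Stability of the recursion]
\label{thm:stability}
Suppose \(\norm y\le1\). In a \(\gamma\)-nondegenerate network of depth
\(D\), every \(\eta\)-accurate run satisfies
\[
    \lVert\widehat f_i-f_i\rVert\le\eta\,e^{11\sqrt D/\gamma}
    \qquad\text{for every agent }i.
\]
\end{theorem}

\begin{proof}
Let \(L:=\sqrt D/\gamma\ge1\) and \(\kappa:=1/L\). Let \(t_i\) be the
largest number of agents on a path ending at \(i\). Define a norm and a
potential at each agent by
\[
    N_i(u)^2:=\ip{u}{r_i}^2+\kappa\norm u^2,
    \qquad
    \Phi_i:=\frac{\kappa t_i}{\gamma^2}+\frac{1-\Risk(f_i)}{\kappa}
    \in[0,2L].
\]
First suppose \(\eta\le\gamma^2e^{-8L}/8\). We prove in topological order
that
\begin{equation}
\label{eq:induction}
    N_i(\Delta_i)\le3\eta\,t_i\,e^{\Phi_i}.
\end{equation}
Since \(D\le L^2\), this implies
\(\norm{\Delta_i}\le3L^{5/2}e^{2L}\eta\le e^{4L}\eta\).

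We have \(N_i(u)\le\sqrt2\norm u\), so \eqref{eq:induction} holds at
sources. At any other agent \(i\), the induction hypothesis gives
\(\Delta\le e^{4L}\eta\). Hence Lemma~\ref{lem:one-step} applies with
\(\norm e\le2\eta\), and \(N_i(e)\le3\eta\).

Let \(j\) be a parent maximizing \(N_i(P^\perp\Delta_j)\), call the
maximum \(N^*\), and put \(s:=\norm{f_i-f_j}\). Since
\(r_i=r_j-(f_i-f_j)\) and \(f_i-f_j\in W_i\), Cauchy--Schwarz gives
\[
    \ip{\Delta_j}{r_i}^2
    \le\bigl(|\ip{\Delta_j}{r_j}|+s\norm{P\Delta_j}\bigr)^2
    \le\Bigl(1+\frac{s^2}{\kappa}\Bigr)
       \bigl(\ip{\Delta_j}{r_j}^2+\kappa\norm{P\Delta_j}^2\bigr).
\]
As \(r_i\perp W_i\), applying \(P^\perp\) does not change inner products
with \(r_i\). Adding \(\kappa\lVert P^\perp\Delta_j\rVert^2\) therefore
yields
\[
    (N^*)^2\le(1+s^2/\kappa)\,N_j(\Delta_j)^2.
\]
For the same reason, \(\norm h\le N^*/\gamma\). Nondegeneracy applied to
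\(f_i-f_j\) gives \(\norm a_1\le1+s/\gamma\). Finally, \(h\) is
orthogonal to \(r_i\) and to the range of \(P^\perp\). Thus
\[
\begin{aligned}
    N_i(\Delta_i-e)^2
    &=N_i\Bigl(P^\perp\sum_{j'}a_{j'}\Delta_{j'}\Bigr)^2
      +\kappa\norm h^2
    \le\Bigl(\bigl(1+\tfrac s\gamma\bigr)^2
      +\tfrac{\kappa}{\gamma^2}\Bigr)(N^*)^2\\
    &\le\exp\Bigl(\frac{2s}{\gamma}+\frac{\kappa}{\gamma^2}
      +\frac{s^2}{\kappa}\Bigr)N_j(\Delta_j)^2.
\end{aligned}
\]
By the AM--GM inequality and \eqref{eq:pythagoras},
\(2s/\gamma\le\kappa/\gamma^2+s^2/\kappa\le\Phi_i-\Phi_j\). Hence
\[
    N_i(\Delta_i)\le e^{\Phi_i-\Phi_j}N_j(\Delta_j)+3\eta,
\]
which proves \eqref{eq:induction}.

If \(\eta>\gamma^2e^{-8L}/8\), then
\(\norm{\Delta_i}\le2+\eta\le(16L^2e^{8L}+1)\eta\le e^{11L}\eta\).
\end{proof}

Combining Lemma~\ref{lem:local} and Theorem~\ref{thm:stability} gives the
main result of this section.

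\begin{theorem}[Finite-sample theorem for general networks]
\label{thm:upper}
Suppose Assumption~\ref{ass:bounded} holds and the network is
\(\gamma\)-nondegenerate of depth \(D\). For
\(\varepsilon,\delta\in(0,1)\), let
\[
    m_0:=\Bigl\lceil\frac{Cd^3\log(2/\delta)}{\lambda_0^2\varepsilon^2}\,
    e^{22\sqrt D/\gamma}\Bigr\rceil.
\]
The full-message protocol with \(m\ge m_0\), and the shared-sketch
protocol with \(m,k\ge m_0\), each satisfy with probability at least
\(1-\delta\)
\[
    \bigl|\Risk(\widehat f_i)-\Risk(f_i)\bigr|\le\varepsilon
    \qquad\text{for every agent }i.
\]
A rounded full-message protocol achieves the same guarantee with
\(b=O\bigl(m_0D\,(\sqrt D/\gamma+\log\frac{d}{\lambda_0\varepsilon})\bigr)\)
bits per edge.
\end{theorem}

The bound does not depend on the number of agents, and the features may
be allocated arbitrarily.

\begin{proof}
Let \(\eta:=(\varepsilon/3)e^{-11\sqrt D/\gamma}\). By
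Lemma~\ref{lem:local} with \(\theta=\lambda_0\eta/12\), with probability
at least \(1-\delta\) the protocol produces an \(\eta/4\)-accurate run.
Theorem~\ref{thm:stability} gives \(\norm{\Delta_i}\le\varepsilon/3\), so
the two risks differ by at most
\(2\norm{\Delta_i}+\norm{\Delta_i}^2\le\varepsilon\).

For the last claim, use \(m_0\) rows. Round every data entry and every
fitted coefficient toward zero to a multiple of \(2^{-q}\). Each agent
sends the exact values of its predictor on the rounded rows. Rounding the
data changes \(\widehat G\) by at most \((d+1)2^{1-q}\) in operator norm.
Inductively \(\lVert\widehat f_j\rVert\le2\), so rounding an agent's
coefficients moves its predictor by at most \((d+2/\gamma^2)2^{-q}\). The
run is therefore \(\eta\)-accurate for some
\(q=O(\sqrt D/\gamma+\log\frac{d}{\lambda_0\varepsilon})\). On this
event, every transmitted value is a multiple of \(2^{-q(D+1)}\) of
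magnitude at most \(2\sqrt{d/\lambda_0}\), and fits in \(O(qD)\) bits.
Outside the event, messages are truncated to this length.
\end{proof}

\section{Lower bound for all forward protocols}
\label{sec:lower}

The lower bound has two parts. We first describe instances in which an
early agent must choose a feature using only a weak hint. We then show
that a nondegenerate population process can make use of an exponentially
weak hint. Throughout, agents on a path are numbered from \(0\).

\subsection{Hidden-index families}

\begin{definition}[Hidden-index family]
\label{def:hidden}
Let \(\rho\in(0,1/2]\) and \(\tau>0\). A \emph{\((\rho,\tau)\)-hidden-index
family} consists of a path with a fixed feature allocation and
distributions \(\mathcal D_1,\dots,\mathcal D_{10}\) of the following
form. The underlying variables are the label \(y\), which is a sign,
further signs \(z,\xi,w_1,\dots,w_{10}\), and a background variable
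\(\Omega\). Under \(\mathcal D_J\), the sign \(w_J\) is set to \(-\xi\)
with probability \(\rho\) and is drawn afresh otherwise. All other
choices are independent. With \(Y:=y+z\), each feature is a function of
\(\Omega\) plus a linear combination of
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \(Y\) and \(\xi\), if agent \(0\) sees it;
\item \(w_1,\dots,w_{10}\), if agent \(1\) sees it;
\item \(Y\), \(\xi\), and \(z+\tau w_J\), if a later agent sees it.
\end{enumerate}
The law of \(\Omega\) and the formulas in (i) and (ii) do not depend on
\(J\).
\end{definition}

To separate \(y\) from \(z\), the network needs \(w_J\). Only agent \(1\)
can supply it, and that agent contributes a single linear combination of
\(w_1,\dots,w_{10}\). The following lemma is proved in
Appendix~\ref{app:hidden}. It allows the protocol to know the family.

\begin{lemma}[Weak hints cannot be used]
\label{lem:hidden}
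Fix a \((\rho,\tau)\)-hidden-index family and a forward protocol with
\(\rho\min\{m,b\}\le1/100\). There is a \(J\) such that, under
\(\mathcal D_J\) and with probability at least \(4/5\), every agent has
\(\Risk(\widehat f_i)\ge1/(2+4/\tau^2)\).
\end{lemma}

This already shows that \eqref{eq:goal} is false in general.

\begin{corollary}[No finite bound without nondegeneracy]
\label{cor:degenerate}
There is a path with three agents and twelve features with the following
property. For every \(m\) and every forward protocol, some distribution
satisfies Assumption~\ref{ass:bounded} with \(\lambda_0=c\), has
\(\Risk(f_2)=0\), and has \(\Risk(\widehat f_2)\ge1/6\) with probability
at least \(4/5\).
\end{corollary}

\begin{proof}
Let \(\rho=1/(100m)\) and \(\tau=1\). Agent \(0\) sees \(Y+\xi\), agent
\(1\) sees \(w_1,\dots,w_{10}\), and agent \(2\) sees \(Y+\xi\) and
\(z+\xi+w_J\). These twelve features are linearly independent
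combinations of signs whose Gram matrix is at least \(I/2\). Hence
Assumption~\ref{ass:bounded} holds after dividing them by \(3\). The
predictor \(f_1\) is a nonzero multiple of \(Y+\xi+\rho w_J\). Thus
\(W_2\) contains \(w_J\), and so it contains
\(y=(Y+\xi)-(z+\xi+w_J)+w_J\). Now apply Lemma~\ref{lem:hidden}.
\end{proof}

\subsection{The main lower bound}

In Corollary~\ref{cor:degenerate}, one nearly singular regression
magnifies the hint by \(1/\rho\). The next theorem replaces it by a long
sequence of nondegenerate regressions. Its proof is in
Appendix~\ref{app:amplifier}.

\begin{theorem}[Amplifying path]
\label{thm:amplifier}
There are absolute constants \(\gamma_0,c,C>0\) such that the following
holds for all \(\gamma\le\gamma_0\) and \(D\ge C/\gamma^2\). There is a
\((\rho,1/10)\)-hidden-index family with \(D\) agents, \(d\le D^C\)
features, and \(\rho\le e^{-c\sqrt D/\gamma}\). Under each of its
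distributions, Assumption~\ref{ass:bounded} holds with \(\lambda_0=c\),
the path is \(\gamma\)-nondegenerate, and \(\Risk(f_{D-1})\le1/D\).
\end{theorem}

The idea is to make every agent put weight about \(1+\sigma\) on its
parent. This multiplies the component along \(w_J\), which the agent does
not observe, by the same factor. The prediction need only move by about
\(\sigma\gamma\), so by \eqref{eq:pythagoras} the risk drops by about
\(\sigma^2\gamma^2\). We can afford \(D\) such steps with
\(\sigma\approx1/(\gamma\sqrt D)\), for a gain of
\(e^{\Omega(\sqrt D/\gamma)}\).

The obstacle is the covariance assumption. It forces every feature to
carry noise of its own, and this noise is amplified along with the hint.
We therefore show each feature to a second agent three steps later, and
arrange that this agent's optimal fit removes it exactly.

\begin{theorem}[Sample and communication lower bound]
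\label{thm:lower}
There are absolute constants \(\gamma_0,c,C>0\) such that, for all
\(\gamma\le\gamma_0\) and \(D\ge C/\gamma^2\), there is a path with \(D\)
agents and \(d\le D^C\) features with the following property. For every
forward protocol with
\[
    \min\{m,b\}\le e^{c\sqrt D/\gamma},
\]
there is a distribution that satisfies Assumption~\ref{ass:bounded} with
\(\lambda_0=c\), makes the path \(\gamma\)-nondegenerate, and has
\[
    \Risk(f_{D-1})\le\frac1D,
    \qquad
    \Pr\Bigl[\Risk(\widehat f_{D-1})\ge\frac1{402}\Bigr]\ge\frac45.
\]
\end{theorem}

The sample bound holds even with unlimited communication, and the
communication bound holds for every sample size. Since \(d\le D^C\),
Theorem~\ref{thm:upper} matches both bounds up to the constant in the
exponent. For constant \(\gamma\), the cost is \(e^{\Theta(\sqrt D)}\).
For \(\gamma=\sqrt{C/D}\), it is \(e^{\Theta(D)}\).

\begin{proof}
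Take the family of Theorem~\ref{thm:amplifier}, and replace the constant
\(c\) of that theorem by half its value. Then
\(\rho\min\{m,b\}\le e^{-c\sqrt D/\gamma}\le1/100\) once \(C\) is large
enough. Apply Lemma~\ref{lem:hidden} with \(\tau=1/10\).
\end{proof}

\begin{remark}[Scope of the lower bound]
Theorem~\ref{thm:lower} is consistent with the guarantees of
\citet{source}. On our path the features \(w_j\) are seen only once, so
\(M\)-coverage fails for \(M\le D-2\). The theorem uses two properties of
the model: predictors are linear, and training messages follow the edges.
If the last agent could write back to agent \(1\), the two could identify
\(J\) from a constant number of examples.
\end{remark}

\section{Comparison with smoothed instances}
\label{sec:smoothed}

Let \(n:=d+1\) and \(s\in(0,1]\). Let \(B:=I+sZ\), where \(Z\) is an
\(n\times n\) matrix of independent standard Gaussians. Write
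\(\mathcal D^B\) for the law of the vector \(B(x,y)\), whose last
coordinate is the new label.

\begin{theorem}[Agreement in distribution]
\label{thm:smoothed}
Suppose \(\mathcal D\) satisfies Assumption~\ref{ass:bounded} and
\(G\succeq\lambda_0I\). Let \(\varepsilon,\delta\in(0,1)\). Run the
full-message or shared-sketch protocol on examples from \(\mathcal D^B\),
with \(m,k\ge\mathrm{poly}(d,1/\lambda_0,1/s,1/\varepsilon,1/\delta)\).
This experiment can be coupled with a matrix \(B'\), distributed as
\(B\), so that the following holds with probability at least
\(1-\delta\). For every network and every agent \(i\), the risk of
\(\widehat f_i\) under \(\mathcal D^B\) is within a factor
\(1\pm\varepsilon\) of the risk that agent \(i\) attains in the
population process for \(\mathcal D^{B'}\).
\end{theorem}

\begin{proof}
For a positive definite matrix \(H\), let \(\ell_i(H)\) be the loss of
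agent \(i\) when the recursion is run and evaluated with second moments
\(H\). The protocol uses the matrix \(B\widehat GB^\top\), where
\(\widehat G\) is formed from unmixed examples and is independent of
\(B\).

Let \(\theta:=c\min\{\varepsilon,\ \delta s\sqrt{\lambda_0}/n^{3/2}\}\).
By Lemma~\ref{lem:local}(i), with probability at least \(1-\delta/2\),
\[
    (1-\theta)G\preceq\widehat G\preceq(1+\theta)G.
\]
Fix such a \(\widehat G\). Then the risk of every \(\widehat f_i\) is
within a factor \(1\pm2\theta\) of \(\ell_i(B\widehat GB^\top)\). Define
\[
    A:=G^{1/2}\bigl(G^{-1/2}\widehat GG^{-1/2}\bigr)^{1/2}G^{-1/2}.
\]
We have \(\widehat G=AGA^\top\) and
\(\norm{A-I}_\op\le\theta':=\theta\sqrt{n/\lambda_0}\).

The rows of \(BA\) are independent Gaussians with covariance
\(s^2A^\top A\), whose means are the rows of \(A\). The formula for the
Kullback--Leibler divergence between Gaussians shows that \(BA\) has
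divergence \(O(n^2\theta'^2/s^2)\) from \(B\). By Pinsker's inequality,
given \(\widehat G\) we can draw \(B'\) with the law of \(B\) so that
\(B'=BA\) with probability at least \(1-\delta/2\). In that case
\(\ell_i(B\widehat GB^\top)=\ell_i(B'GB'^\top)\) for every network and
agent. For all other values of \(\widehat G\), set \(B'=B\).
\end{proof}

Theorem~\ref{thm:smoothed} compares the laws of the risks. We do not know
whether polynomially many samples give \eqref{eq:goal} on the same
smoothed distribution. The best constant in the exponent of
Theorems~\ref{thm:upper} and~\ref{thm:lower} is also open.

\appendix

\section{Deferred proofs for the finite-sample analysis}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
(i) By Hoeffding's inequality and a union bound, with probability at
least \(1-\delta/2\) every entry of the empirical second-moment matrix
has error at most \(\theta':=\theta/(2d+2)\). Its error in operator norm
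is then at most \(\theta/2\).

A Gaussian sketch with \(k\ge C(d+1+\log(2/\delta))/\theta'^2\) preserves
all squared norms in a fixed subspace of dimension at most \(d+1\) up to
a factor \(1\pm\theta'\), with probability at least \(1-\delta/2\)
\citep[Section~2.1]{woodruff}. Apply this to the span of the feature
columns and the label vector. The empirical matrix has norm at most
\(d+1\), so sketching changes it by at most \(\theta/2\).

(ii) Let \(\beta\) and \(\beta+u\) be the coefficient vectors of the
solutions under \(G\) and \(\widehat G\). Note that \(\lambda_0\le1\) and
\(\norm\beta_2^2\le1/\lambda_0\). Let \(\widehat\Sigma\) be the feature
block of \(\widehat G\). Subtracting the two normal equations in the
direction \(u\) gives
\[
    u^\top\widehat\Sigma u
    =(u,0)^\top(G-\widehat G)(\beta,-1)
    \le\theta\norm u_2\sqrt{2/\lambda_0}.
\]
We have \(\widehat\Sigma\succeq\Sigma/2\) and
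\(\norm u_2^2\le u^\top\Sigma u/\lambda_0\). Hence
\((u^\top\Sigma u)^{1/2}\le2\sqrt2\,\theta/\lambda_0\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one-step}]
Let \(\bar f=\bar v+\sum_j\bar a_j\widehat f_j\), with \(\bar v\in V_i\),
be the projection of \(y\) onto the span of the agent's actual inputs.
Put \(\bar\Delta:=\bar f-f_i\). Nondegeneracy gives
\(1\ge\lVert\bar f\rVert\ge(\gamma-\Delta)\norm{\bar a}_1\), so
\(\norm{\bar a}_1\le2/\gamma\). We can write
\[
    \bar\Delta=u+\sum_j\bar a_j\Delta_j,
    \qquad
    u\in V_i+\sum_j(\bar a_j-a_j)f_j\subseteq W_i.
\]
Thus \(P^\perp\bar\Delta=P^\perp\sum_j\bar a_j\Delta_j\) has norm at most
\(2\Delta/\gamma\).

Any unit vector \(w\in W_i\) has the form \(v+\sum_j\theta_jf_j\), with
\(v\in V_i\) and \(\norm\theta_1\le1/\gamma\). It is orthogonal to
\(r_i\), while \(w+\sum_j\theta_j\Delta_j\) is orthogonal to
\(y-\bar f=r_i-\bar\Delta\). Hence
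\(\ip{w}{\bar\Delta}=\sum_j\theta_j\ip{\Delta_j}{r_i-\bar\Delta}\), and
\begin{equation}
\label{eq:inside}
    \norm{P\bar\Delta}
    \le\gamma^{-1}\max_j\bigl|\ip{\Delta_j}{r_i-\bar\Delta}\bigr|.
\end{equation}
Since \(\lVert y-\bar f\rVert\le1\), the right side is at most
\(\Delta/\gamma\). Therefore \(\norm{\bar\Delta}\le3\Delta/\gamma\).
Substituting this into \eqref{eq:inside} shows that \(P\bar\Delta\) is
within \(3\Delta^2/\gamma^2\) of a vector \(h\in W_i\) of the stated
size.

Also \(\norm u\le5\Delta/\gamma\), so nondegeneracy gives
\(\norm{\bar a-a}_1\le5\Delta/\gamma^2\). Hence \(P^\perp\bar\Delta\) is
within \(5\Delta^2/\gamma^2\) of \(P^\perp\sum_ja_j\Delta_j\). The lemma
follows because \(\norm{\Delta_i-\bar\Delta}\le\eta\).
\end{proof}

\section{Deferred proofs for the lower bound}

\subsection{Proof of the hidden-index lemma}
\label{app:hidden}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
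The local part of the predictor of agent \(1\) equals
\(\sum_j\theta_jw_j\) plus a function of \(\Omega\), where
\(\theta\in\mathbb R^{10}\) is determined by the protocol. The events
\(E_j:=\{\theta_j^2>\norm\theta_2^2/2\}\) are disjoint. Let \(\Pr_0\)
describe the run of agents \(0\) and \(1\) when all underlying signs are
independent, and choose \(J\) with \(\Pr_0[E_J]\le1/10\).

\emph{The event \(E_J\) remains unlikely under \(\mathcal D_J\).}
Let \(\Xi,W\in\{\pm1\}^m\) be the sampled values of \(\xi\) and \(w_J\).
Let \(O\) contain the sampled values of all other underlying variables,
together with the shared randomness. The message \(\Pi\) of agent \(0\)
is a function of \((O,\Xi)\), and \(\theta\) is a function of
\((O,\Pi,W)\). Under \(\Pr_0\), the variables \((O,\Pi)\) and \(W\) have
the same marginal laws as under \(\mathcal D_J\), but are independent.
The Kullback--Leibler divergence of the law of \((O,\Pi,W)\) under
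\(\mathcal D_J\) from its law under \(\Pr_0\) is therefore
\(I(W;O,\Pi)=I(W;\Pi\mid O)\).

Let \(Q\subseteq[m]\) be the set of rows on which \(w_J\) was set to
\(-\xi\). It is independent of \((O,\Xi)\), and \(W\) is obtained from
\((Q,\Xi_Q)\) using fresh randomness. The coordinates of \(\Xi\) are
independent given \(O\), so conditioning on more of them can only
increase the information that \(\Pi\) carries about another one. The
chain rule gives
\[
    I(W;\Pi\mid O)
    \le I(\Xi_Q;\Pi\mid O,Q)
    \le\rho\sum_{r=1}^mI(\Xi_r;\Pi\mid O,\Xi_{<r})
    =\rho\,I(\Xi;\Pi\mid O)
    \le\rho\min\{m,b\}.
\]
By Pinsker's inequality, \(E_J\) has probability at most \(1/5\) under
\(\mathcal D_J\).

\emph{Outside \(E_J\), the risk is large.}
Project the \(J\)th unit vector onto the orthogonal complement of
\(\theta\) and rescale. This gives \(\theta'\perp\theta\) with
\(\theta'_J=1\) and \(\norm{\theta'}_2^2\le2\). The Gram matrix of
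\(\xi,w_1,\dots,w_{10}\) is at least \(I/2\). Their span therefore
contains a variable \(\psi\) with
\[
    \ip\psi\xi=0,\qquad
    \ip{\psi}{w_j}=\theta'_j\ \text{ for all }j,\qquad
    \norm\psi^2\le4.
\]
The variable \(\phi:=y-z+\psi/\tau\) is orthogonal to \(Y\), \(\xi\),
\(z+\tau w_J\), \(\sum_j\theta_jw_j\), and all functions of \(\Omega\).
Hence it is orthogonal to every \(\widehat f_i\). Since \(\ip\phi y=1\),
Cauchy--Schwarz gives
\(\Risk(\widehat f_i)\ge1/\norm\phi^2\ge1/(2+4/\tau^2)\).
\end{proof}

\subsection{Construction of the amplifying path}
\label{app:amplifier}

We now prove Theorem~\ref{thm:amplifier}. Let \(p\) be a variable
orthogonal to \(y\) and \(z\). We call a nonzero multiple of \(Y+p\)
\emph{the point \(p\)}, and we call \(p\) itself \emph{the direction
\(p\)}. An agent with such inputs finds the point of an affine space
nearest to the origin.

\begin{lemma}[Nearest-point rule]
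\label{lem:nearest}
Suppose all inputs of an agent are points or directions. Let \(n\) be an
affine combination of the points plus a linear combination of the
directions. Suppose \(n\) is orthogonal to every direction, and
\(\ip pn=\norm n^2\) for every point \(p\). Then the agent's population
predictor is the point \(n\), namely \((Y+n)/(2+\norm n^2)\). The
condition for any one point of nonzero weight follows from the other
conditions.
\end{lemma}

\begin{proof}
The stated predictor lies in the span of the inputs. Its residual is
orthogonal to the directions, and has inner product
\(1-(2+\ip pn)/(2+\norm n^2)=0\) with \(Y+p\). For the last claim, take
the inner product of the expansion of \(n\) with \(n\).
\end{proof}

\paragraph{Parameters.}
Let \(C_1\ge1\) be an absolute constant, fixed in Step~4, and let
\(\gamma_0:=1/C_1\). Put
\[
    g:=C_1\gamma\le1,\qquad
    \sigma:=\frac1{4g\sqrt D},\qquad
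    a:=1+\sigma,\qquad
    T:=\lfloor D/2\rfloor,\qquad
    T':=D-T-2.
\]
By taking \(C\) large, we may assume that \(\sigma\) and \(1/D\) are
smaller than any given absolute constant. All implicit constants below
are independent of \(C_1\). Define
\[
    c_i:=\frac{a^i}{1+a+a^2}\quad(i=0,1,2),\qquad
    \tau_t:=\sigma^2a^{t-T},\qquad
    h_t:=\frac{\tau_t^2}{c_0(1-3c_0)}.
\]
Since \(1-3c_0=\sigma+O(\sigma^2)\), we have \(0<h_t\le\sigma^2/2\) for
\(t\le T+3\). Every new random variable introduced below is part of
\(\Omega\) and is independent of the other underlying variables.

We will define points \(p_0,\dots,p_T\). Agent \(0\) sees \(p_0\) and
\(p_1\). Agent \(1\) sees the directions \(w_1,\dots,w_{10}\). Agent
\(2\) sees \(p_2\). For \(3\le t\le T\), agent \(t\) sees \(p_{t-3}\) and
\(p_t\). We will ensure that, for \(2\le t\le T\), agent \(t\) outputs
the point
\begin{equation}
\label{eq:trajectory}
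    n_t:=c_0p_t+c_1p_{t-1}+c_2p_{t-2}+g\tau_tw_J.
\end{equation}
For \(t\ge3\) we have \(n_t=an_{t-1}+c_0p_t-ac_2p_{t-3}\), and these
three weights sum to one. By Lemma~\ref{lem:nearest}, for such \(t\) it
suffices to check
\begin{equation}
\label{eq:normal}
    \ip{p_t}{n_t}=\ip{p_{t-3}}{n_t}=\norm{n_t}^2.
\end{equation}

\paragraph{Step 1: exponential amplification.}
Let \(\Theta\) be uniform on \([0,2\pi]\), let \(U\) be uniform on
\([0,1]\), and let \(\zeta,\chi_t,\epsilon_t\) be signs. We will choose
\(\varphi\in[\sigma,2\sigma]\) and \(\mu\in(0,5\sigma^2]\). Set
\(\omega:=2\pi/3+\varphi\), and for \(1\le t\le T\) define
\[
\begin{aligned}
    e_t&:=\bigl(\zeta+2\cos(\Theta+\omega t)\bigr)/\sqrt3,\\
    p_t&:=\one[U>g^2\mu t]
      +g\Bigl(e_t+\sqrt{h_t}\,\chi_t+\sqrt{h_{t+3}}\,\chi_{t+3}
      +\sqrt{\sigma^2-h_{t+3}}\,\epsilon_t\Bigr).
\end{aligned}
\]
The vectors \(e_t\) visit the corners of a slowly rotating triangle. The
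indicator makes later features slightly less noisy, which allows the risk
to decrease. The \(\chi\) terms will offset the growth of the hint.

Let \(\Gamma_j:=\frac23(1-\cos j\omega)\), so that
\(\ip{e_s}{e_t}=1-\Gamma_{|s-t|}\). Since \(g^2\mu T\le5/32\), we have
\(\ip{p_s}{p_t}=1+g^2K(s,t)\) for \(1\le s\le t\le T\), where \(K\) is
symmetric and
\[
    K(s,t)=
    \underbrace{1-\mu t-\Gamma_{t-s}+\sigma^2\one[s=t]}_{\text{first part}}
    +\underbrace{h_t\,\one[t-s\in\{0,3\}]}_{\text{second part}}.
\]
Fix \(t\ge4\), and let \(A_i:=\sum_{j=0}^2c_jK(t-i,t-j)\) for
\(0\le i\le3\). The variable \(w_J\) is orthogonal to \(p_1,\dots,p_T\),
so \eqref{eq:normal} becomes
\begin{equation}
\label{eq:normal-A}
    A_0=A_3=\sum_{i=0}^2c_iA_i+\tau_t^2.
\end{equation}

The second part of \(K\) contributes \(c_0h_t\) to both \(A_0\) and
\(A_3\). It contributes \(\sum_ic_i^2h_{t-i}=3c_0^2h_t\) to the sum. By
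the definition of \(h_t\), we have \(c_0h_t=3c_0^2h_t+\tau_t^2\). It
remains to satisfy \eqref{eq:normal-A} for the first part, without the
term \(\tau_t^2\).

After subtracting the common term \(1-\mu t\) and dividing by \(c_0\),
the contributions of the first part to \(A_0,\dots,A_3\) are
\[
\begin{aligned}
    B_0&=\sigma^2-a\Gamma_1-a^2\Gamma_2,\\
    B_1&=\mu(a+a^2)+a\sigma^2-(1+a^2)\Gamma_1,\\
    B_2&=\mu(a+2a^2)+a^2\sigma^2-\Gamma_2-a\Gamma_1,\\
    B_3&=\mu(a+2a^2)-\Gamma_3-a\Gamma_2-a^2\Gamma_1.
\end{aligned}
\]
We need \(B_3=B_0\) and \((B_1-B_0)+a(B_2-B_0)=0\). With
\(F:=\Gamma_1-\Gamma_2\), these equations are
\begin{align}
\label{eq:mu}
    \mu(a+2a^2)&=\Gamma_3+\sigma^2+a\sigma F,\\
\label{eq:phi}
    \mu(a+2a^2+2a^3)+(a^3-1)(\sigma^2+\Gamma_1)-(a^3+a^2-a)F&=0.
\end{align}
For \(\varphi\in[\sigma,2\sigma]\), Taylor expansion gives
\[
    \Gamma_1=1+O(\sigma),\qquad
    F=\sqrt3\,\varphi+O(\sigma^2),\qquad
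    \Gamma_3=3\varphi^2+O(\sigma^4).
\]
Define \(\mu=\mu(\varphi)\) by \eqref{eq:mu}, so that
\(\mu=O(\sigma^2)\). The left side of \eqref{eq:phi} is then a continuous
function of \(\varphi\) equal to \(3\sigma-\sqrt3\,\varphi+O(\sigma^2)\).
It is positive at \(\varphi=\sigma\) and negative at \(\varphi=2\sigma\).
Hence it has a root \(\varphi=\sqrt3\,\sigma+O(\sigma^2)\), at which
\(\mu=\frac{13}3\sigma^2+O(\sigma^3)\in(0,5\sigma^2]\).

With these values, \eqref{eq:normal} holds exactly for \(4\le t\le T\).
The same calculation gives \(\ip{p_3}{n_3}=\norm{n_3}^2\), since that
identity does not involve \(p_0\).

\paragraph{Step 2: the first four agents.}
We choose \(p_0\) so that the process enters the trajectory
\eqref{eq:trajectory}. Let
\[
    p_0:=1+g(v+\beta\xi),
    \qquad
    \rho:=\frac{\tau_2}{c_2\beta},
\]
where \(v\in\Span\{e_1,e_2,e_3\}\) and \(\beta>0\) are to be determined.
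Since \(\ip\xi{w_J}=-\rho\), we have \(\ip{p_0}{w_J}=-g\tau_2/c_2\). For
\(0\le j\le3\), write \(\ip{p_0}{p_j}=1+g^2k_j\), and extend \(K\) by
\(K(0,j):=k_j\). Explicitly,
\[
    k_0=\norm v^2+\beta^2,
    \qquad
    k_j=\ip v{e_j}-\mu j\quad(j=1,2,3).
\]
The intended outputs of agents \(0\) and \(1\) are
\[
    n_0:=\frac{p_1+ap_0}{1+a},
    \qquad
    n_1:=n_0+\frac{g\tau_2}{1-c_0}\,w_J.
\]
Using \(1-c_0=(1+a)c_1\), we find that \(n_1\) is orthogonal to every
\(w_j\) and that \(n_2=(1-c_0)n_1+c_0p_2\). By Lemma~\ref{lem:nearest},
three conditions remain:
\[
    \ip{p_0}{n_0}=\ip{p_1}{n_0},\qquad
    \ip{p_2}{n_2}=\norm{n_2}^2,\qquad
    \ip{p_0}{n_3}=\ip{p_3}{n_3}.
\]
In terms of \(K\), they read
\[
\begin{aligned}
    k_1+ak_0&=K(1,1)+ak_1,\\
    \sum_{j=0}^2c_jK(2,2-j)
      &=\sum_{i,j=0}^2c_ic_jK(2-i,2-j)-\tau_2^2,\\
    c_0k_3+c_1k_2+c_2k_1-\frac{\tau_2\tau_3}{c_2}
      &=\sum_{j=0}^2c_jK(3,3-j).
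\end{aligned}
\]
Fix \(k_1=1/5\). This is a triangular linear system for \(k_0,k_2,k_3\).
Up to errors \(O(\sigma)\), we have \(c_i=1/3\), the vectors
\(e_1,e_2,e_3\) are orthonormal, and \(K\) is the identity on
\(\{1,2,3\}\). At \(\sigma=0\) the system is
\[
    k_0=1,\qquad
    \frac{1+k_2}3=\frac{2+k_0+2k_1+2k_2}9,\qquad
    k_1+k_2+k_3=1.
\]
This system is nonsingular, so the exact solution is
\((k_0,k_2,k_3)=(1,\frac25,\frac25)+O(\sigma)\). The values
\(k_1,k_2,k_3\) determine \(v=(e_1+2e_2+2e_3)/5+O(\sigma)\). Then
\(\beta^2=k_0-\norm v^2=16/25+O(\sigma)\) is positive, as required.

No choice above depends on \(J\). Since \(T\ge D/3\),
\[
    \rho\le4\sigma^2a^{2-T}\le e^{-\sigma T/2}
    \le\exp\Bigl(-\frac{\sqrt D}{24C_1\gamma}\Bigr).
\]

\paragraph{Step 3: amplification to constant size.}
Agent \(T\) outputs the point \(u_0+\psi_0\), where
\(u_0:=\sum_ic_ip_{T-i}\) and \(\psi_0:=g\sigma^2w_J\). The indicator
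part of \(u_0\) is orthogonal to the rest and has squared norm at least
\(27/32\). Hence \(\ell_0:=\norm{u_0}\in[0.9,2]\).

Only a polynomial gain is still needed, so we no longer have to remove
old features. Define \(a'=1+\sigma'\) by \((a')^{T'}g\sigma^2=1/10\).
Since \(1/(16D)\le g\sigma^2\le\sigma^2\), we have
\(1<(a')^{T'}\le2D\) and \(\sigma'=O(\log D/D)\). With new signs
\(\epsilon'_t\), define for \(1\le t\le T'\)
\[
    \psi_t:=a'\psi_{t-1}-\sigma'D^{-2}\epsilon'_t,
    \qquad
    q_t:=\norm{\psi_t}^2-\ip{\psi_t}{\psi_{t-1}}
       =\sigma'a'\norm{\psi_{t-1}}^2+\sigma'^2D^{-4}.
\]
Then \(\norm{\psi_{T'}-w_J/10}^2\le4T'\sigma'^2/D^2\le4/D^2\). In
particular \(\norm{\psi_t}^2\le1/50\) for all \(t\). It follows that
\(0\le q_t\le\sigma'\). Since
\(q_t\le\norm{\psi_t}^2-\norm{\psi_{t-1}}^2\), we also have
\(\sum_tq_t\le1/50\).

Let \(\ell_t\) be the larger root of
\begin{equation}
\label{eq:radius}
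    \ell_t^2-\ell_t\ell_{t-1}\cos\sigma'+q_t=0.
\end{equation}
If \(\ell_{t-1}\in[3/4,2]\), this root exists and is at least \(1/4\). It
equals \(\ell_{t-1}\cos\sigma'-q_t/\ell_t\), so
\(0\le\ell_{t-1}-\ell_t\le\sigma'^2+4q_t\). These decrements sum to at
most \(T'\sigma'^2+4/50<0.15\). By induction, \(\ell_t\in[3/4,2]\) for
all \(t\).

With a new sign \(\zeta'\), put
\[
    u_t:=\ell_t\Bigl(\cos(t\sigma')\frac{u_0}{\ell_0}
        +\sin(t\sigma')\,\zeta'\Bigr),
    \qquad
    p'_t:=u_{t-1}+\frac{u_{t-1}-u_t}{\sigma'}+D^{-2}\epsilon'_t.
\]
We have \(\sigma'/2\le\norm{u_t-u_{t-1}}\le7\sigma'\). The variables
\(u_0/\ell_0\) and \(\zeta'\) are orthonormal and bounded, so \(p'_t\) is
bounded by an absolute constant.

Agent \(T+t\) sees the point \(p'_t\). The points \(n'_t:=u_t+\psi_t\)
satisfy \(n'_t=a'n'_{t-1}-\sigma'p'_t\), which is an affine combination.
Every \(u_s\) is orthogonal to every \(\psi_t\), so \eqref{eq:radius}
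says that \(\ip{n'_{t-1}}{n'_t}=\norm{n'_t}^2\). By
Lemma~\ref{lem:nearest}, agent \(T+t\) outputs \(n'_t\).

With one more sign \(\epsilon_*\), the last agent sees the feature
\[
    x_*:=z+w_J/10+u_{T'}+D^{-2}\epsilon_*.
\]
It can form
\(Y+n'_{T'}-x_*=y+(\psi_{T'}-w_J/10)-D^{-2}\epsilon_*\). Hence
\(\Risk(f_{D-1})\le5/D^2\le1/D\).

\paragraph{Step 4: nondegeneracy.}
All points above have norm \(O(1)\). Agent \(1\) and the last agent see
only features orthogonal to \(y\). A parent with point \(n\) has inner
product \(1/(2+\norm n^2)\ge c\) with \(y\), so these two agents satisfy
Definition~\ref{def:nondegenerate} with an absolute constant.

Every other agent with a parent sees points \(p,p'\), possibly equal. For
scalars \(\alpha,\lambda\),
\[
    \norm{Y+n-\alpha(Y+p)-\lambda(p'-p)}^2
    =2(1-\alpha)^2+\norm{n-p-\lambda(p'-p)+(1-\alpha)p}^2.
\]
The distance from \(Y+n\) to the local span is therefore at least
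\(1/(1+\norm p)\) times the distance from \(n\) to the affine hull of
\(p\) and \(p'\). We show that the latter distance is at least \(cg\).
\begin{itemize}[leftmargin=2em]
\item For agent \(T+t\), it is
\(\norm{n'_{t-1}-p'_t}=\norm{n'_t-n'_{t-1}}/\sigma'\ge1/2\).
\item For \(4\le t\le T\), project onto
\(\Span\{\cos\Theta,\sin\Theta\}\). The points \(p_{t-3}\) and \(p_t\)
map to a circle of radius \(g\sqrt{2/3}\), at angle \(3\varphi\) from
each other. The line through them is at distance
\(g\sqrt{2/3}\cos(3\varphi/2)\) from the origin. The image of \(n_{t-1}\)
has norm \(O(g\sigma)\).
\item For agents \(2\) and \(3\), project onto \(\Span\{e_1,e_2,e_3\}\),
divide by \(g\), and use coordinates in this basis. Up to \(O(\sigma)\),
the images of \(n_1\) and \(p_2\) are \(\frac15(3,1,1)\) and \((0,1,0)\),
which differ. The images of \(p_0\) and \(p_3\) are the distinct vectors
\(\frac15(1,2,2)\) and \((0,0,1)\). Both are orthogonal to \((2,-1,0)\),
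whereas the image \(\frac1{15}(6,7,2)\) of \(n_2\) is not.
\end{itemize}
Thus the path is \((g/C_1)\)-nondegenerate for a sufficiently large
absolute constant \(C_1\), and \(g/C_1=\gamma\).

\paragraph{Step 5: the covariance assumption.}
So far there are \(O(D)\) features, each bounded by an absolute constant.
Let \(\Sigma_0\) be their second-moment matrix. We first show that
\(\lambda_{\min}(\Sigma_0)\ge D^{-O(1)}\). Consider a linear combination
of the features with norm at most one.
\begin{itemize}[leftmargin=2em]
\item Its inner products with \(\epsilon'_t\) and \(\epsilon_*\) bound
the coefficients of \(Y+p'_t\) and \(x_*\) by \(D^2\). Subtracting these
terms leaves a combination of norm \(D^{O(1)}\).
\item Among the remaining features, \(\epsilon_t\) occurs only in
\(Y+p_t\), with weight at least \(g\sigma/\sqrt2=1/(4\sqrt{2D})\). This
bounds the coefficients of \(Y+p_1,\dots,Y+p_T\) by \(D^{O(1)}\).
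Subtract these terms too.
\item The inner product with \(y\) now bounds the coefficient of
\(Y+p_0\), and the remaining features \(w_j\) are orthonormal.
\end{itemize}
All coefficients are thus \(D^{O(1)}\). Hence there is an integer
\(N=D^{O(1)}\) such that \(\Sigma_0\succeq I/N\) for all ten values of
\(J\).

Now replace each feature \(x_\ell\) by the \(N\) features
\[
    x_{\ell,r}:=x_\ell+s_{\ell,r}-\frac1N\sum_{r'=1}^Ns_{\ell,r'},
    \qquad r=1,\dots,N,
\]
where the \(s_{\ell,r}\) are new signs. Each agent that saw \(x_\ell\)
sees all of them. This enlarges each local span only by variables
orthogonal to \(y\) and to all the old features. The population
predictors and the distances in Definition~\ref{def:nondegenerate} are
therefore unchanged. For coefficients \(\alpha_{\ell,r}\) with block
averages \(\bar\alpha_\ell\),
\[
    \Bigl\lVert\sum_{\ell,r}\alpha_{\ell,r}x_{\ell,r}\Bigr\rVert^2
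    =N^2\bar\alpha^\top\Sigma_0\bar\alpha
     +\sum_{\ell,r}(\alpha_{\ell,r}-\bar\alpha_\ell)^2
    \ge\sum_{\ell,r}\alpha_{\ell,r}^2.
\]
The new features number \(D^{O(1)}\), are bounded by an absolute
constant, and have second-moment matrix at least \(I\). Dividing them by
that constant gives Assumption~\ref{ass:bounded} with \(\lambda_0=c\).
They have the form required by Definition~\ref{def:hidden} with
\(\tau=1/10\). This proves Theorem~\ref{thm:amplifier}.\qed

\end{document}
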